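# Debiasing without a threshold: linear convergence of differentiated primal-dual iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiasing algorithm of Deledalle, Papadakis and Salmon differentiates a primal-dual solver. Its convergence proof requires altering the derivative by a threshold $\beta>0$ whose admissible range depends on the unknown solution. We prove that the exact derivative, $\beta=0$, converges linearly to the debiased solution for almost every observation, even though it may never identify the correct jumps. More generally, for every piecewise affine averaged iteration, the Jacobians of the iterates converge linearly to the Jacobian of the limit, almost everywhere. No contraction, uniqueness or strict complementarity is assumed.

## 1 Introduction

The contrast lost by anisotropic total-variation (TV) can be restored by a least-square fit that keeps the locations of the jumps. In [7], this fit is computed by running a differentiated copy of the primal-dual algorithm [6] alongside the original one.

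The copy is not quite the derivative. It detects jumps by comparing a dual variable with $\lambda+\beta$, where the chain rule prescribes the regularization parameter $\lambda$. Convergence is proved in [7] when $\beta$ is positive and small compared with the smallest jump of the solution, which is unknown. The practical advice given there is to use the smallest positive floating-point number. For ordinary values of $\lambda$, however, $\lambda+\beta$ is then rounded to $\lambda$. We therefore ask whether the algorithm is correct for $\beta=0$.

Known results on differentiated iterations do not decide this. The smooth theory [10] and its nonsmooth extension [5] assume that the linearized iteration is contracting. The latter is the closest work to ours, and obtains almost everywhere convergence under that assumption. Primal-dual iterations are treated in [4] under strong convexity, and forward-backward iterations in [3, 15] under non-degeneracy and restricted injectivity. Strict complementarity is relaxed in [14], in a setting where the linearized map has a single fixed point. For TV, the linearized iteration has the eigenvalue $1$ as soon as the solution has a flat $2\times2$ patch. We will also see that the limit can be degenerate on an open set of observations.

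We show that none of these assumptions is needed for piecewise affine averaged iterations (Theorem 1). As a consequence, $\beta=0$ yields the debiased solution at a linear rate for almost every observation (Theorem 2).

Convergence follows from a reduction to products of matrices, to which classical results apply [1, 9]. The main difficulty is the rate, since these products can converge arbitrarily slowly on a dense set of data. We prove that such data are negligible by splitting a segment of observations into few sets on which the iterates are nearly straight. This strategy is inspired by Yomdin's work on smooth dynamics [16].

## 2 Background

Given $f\in\mathbb R^P$, $\Phi\in\mathbb R^{P\times N}$, $\Gamma\in\mathbb R^{L\times N}$ and $\lambda>0$, the $\ell_1$ analysis problem is
$$\min_{u\in\mathbb R^N}\ \tfrac12\|\Phi u-f\|^2+\lambda\|\Gamma u\|_1 .\tag{1}$$
Let $\sigma,\tau>0$ satisfy $\sigma\tau\|\Gamma\|^2<1$, and let $\Pi$ be the projection onto $[-\lambda,\lambda]^L$. The algorithm of [6], with its standard extrapolation $\theta=1$ and started at zero, is
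$$\begin{cases}z^{k+1}=\Pi(z^k+\sigma\Gamma v^k),\\ u^{k+1}=(\mathrm{Id}+\tau\Phi^t\Phi)^{-1}\big(u^k+\tau\Phi^tf-\tau\Gamma^tz^{k+1}\big),\\ v^{k+1}=2u^{k+1}-u^k.\end{cases}\tag{2}$$
The sequence $u^k$ converges to a solution $u^\star$ of (1). Let $\mathcal I=\{i:(\Gamma u^\star)_i\neq0\}$, and let the columns of $U$ be a basis of $\{u:(\Gamma u)_{\mathcal I^c}=0\}$. When $\Phi U$ has full column rank, the debiased solution is $\tilde u^\star=U(\Phi U)^+f$.

The debiasing sequence $(\tilde z^k,\tilde u^k,\tilde v^k)$ of [7] also starts at zero. It obeys the last two lines of (2), with the first line replaced by
$$\tilde z^{k+1}_i=\begin{cases}(\tilde z^k+\sigma\Gamma\tilde v^k)_i&\text{if }|z^k+\sigma\Gamma v^k|_i\le\lambda+\beta,\\0&\text{otherwise.}\end{cases}\tag{3}$$
In the second case we say that a jump is *detected* at $i$. For $0<\beta<\sigma\min_{i\in\mathcal I}|\Gamma u^\star|_i$, the proof in [7] shows that the detected set is eventually $\mathcal I$, and deduces $\tilde u^k\to\tilde u^\star$.

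**Example 1.** A fixed $\beta>0$ can fail on an open set. Take $\Phi=\Gamma=1$ and $\lambda<f<\lambda+\beta/\sigma$. Then $z^k+\sigma v^k\to\lambda+\sigma(f-\lambda)<\lambda+\beta$. Eventually no jump is detected, so $\tilde u^k\to0$, whereas $\tilde u^\star=f$.

**Example 2.** With $\beta=0$, detection can also fail on an open set. Consider TV denoising of a $2\times2$ image: $\Phi=\mathrm{Id}$ and $(\Gamma u)_i=u_i-u_{i+1}$, with indices modulo $4$. Take $\tau=1$, $\sigma<1/4$, and the open set of observations
$$f=\Gamma^tb+c\mathbf 1,\qquad b_1=\lambda,\quad b_2,b_3,b_4\in(-\lambda,-\lambda/2),\quad c\in\mathbb R .$$
Since $\|b\|_\infty\le\lambda$, we have $u^\star=c\mathbf 1$ and $\mathcal I=\emptyset$.

For $k\ge1$, $v^k=f-\Gamma^tz^k$. The vector $d=z^k-b$ thus starts from $-b$, and its update before projection is
$$d_i'=(1-2\sigma)d_i+\sigma(d_{i-1}+d_{i+1}).$$
With $m=\min(d_2,d_3,d_4)$, the conditions $\|d\|_\infty\le\lambda$ and $d_1\le0<2m+d_1$ hold initially and are preserved. Indeed, they give $m'\ge(1-\sigma)m+\sigma d_1>0$ and $2m'+d_1'\ge2m+d_1$, and the projection only replaces $d_1'$ by $\min(d_1',0)$.

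If the projection never acted, $d$ would converge to its mean, which is positive. So it acts at some step, and from then on $d_1=0$ and $d_1'=\sigma(d_2+d_4)>0$. A false jump is detected forever.

## 3 Differentiating piecewise affine algorithms

Example 2 rules out a proof based on identifying $\mathcal I$. We use only the following structure, where $|\cdot|$ is any Euclidean norm on $\mathbb R^d$. Orthogonality will refer to this norm.

**Definition 1.** A map $T:\mathbb R^d\times\mathbb R^P\to\mathbb R^d$ is *piecewise affine* if there are finitely many closed convex polyhedra $(Q_a)_{a\in\mathcal A}$, with non-empty interiors and covering $\mathbb R^d\times\mathbb R^P$, such that
$$T(x,f)=A_ax+B_af+b_a\quad\text{on }Q_a .$$
It is *averaged* if there is $\kappa>0$ such that every $T_f=T(\cdot,f)$ satisfies
$$|T_fx-T_fx'|^2+\kappa|(x-T_fx)-(x'-T_fx')|^2\le|x-x'|^2.\tag{4}$$

Let $\Omega$ be the set of $f$ for which $T_f$ has a fixed point. Let $x^0$ be an affine function of $f$, and set $x^{k+1}=T(x^k,f)$. For $f\in\Omega$, the sequence $x^k$ converges to a fixed point $x^\infty(f)$ by the Krasnosel'skii–Mann theorem [2].

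We call the elements of $\mathcal A$ *letters*. An *itinerary* is any sequence of letters with $(x^k,f)\in Q_{a_k}$. The chain rule computes
$$J^0=\partial x^0/\partial f,\qquad J^{k+1}=A_{a_k}J^k+B_{a_k}.\tag{5}$$

**Theorem 1.** *Let $T$ be piecewise affine and averaged. There exist a finite union $Z$ of affine hyperplanes and $r\in(0,1)$, independent of the initialization, such that:*

1. *for every $f\in\Omega\setminus Z$ and every itinerary, $J^k$ converges;*
2. *the set $\Omega\setminus Z$ is open, and $x^\infty$ is locally Lipschitz on it;*
3. *for almost every $f\in\Omega$ and every itinerary,*
$$\Big\|J^k-\frac{\partial x^\infty}{\partial f}(f)\Big\|=O(r^k).$$

Fixed points need not be unique, and the limit is the Jacobian of the one selected by the algorithm. The next two examples show that both exceptional sets are needed.

**Example 3.** Take $T(x,f)=f-\max(x/2,x/4)$, $x^0=1$ and $f=0$. The sign of $x^k$ alternates, so (5) alternates between $J\mapsto1-J/2$ and $J\mapsto1-J/4$. These maps have different fixed points, hence $J^k$ does not converge.

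**Example 4.** Take $x^0=(f,1)$ with $f\in[0,1]$, and
$$T(x,f)=\big(\min(x_1,(x_2-x_1)/2),\ x_2/3\big).$$
This continuous map is averaged, because its pieces are $\mathrm{diag}(1,1/3)$ and a strict contraction. The ratio $\xi=x_1/x_2$ follows the tent map $\xi\mapsto\min(3\xi,\tfrac32(1-\xi))$, whose two branches are onto $[0,1]$. Every itinerary therefore occurs. We have $|x^k|=O(3^{-k})$, while $\|J^k\|=2^{-m_k}$, where $m_k$ counts the visits to the second branch before time $k$.

For uniformly distributed $f$, the branches are independent with probabilities $1/3$ and $2/3$. Almost surely, the itinerary never settles and $\|J^k\|^{1/k}\to2^{-2/3}$. But any initial word can be followed by increasingly rare visits to the second branch. Hence $J^k\to0$ arbitrarily slowly on a dense set of $f$. Chaotic itineraries for piecewise affine contractions were exhibited in [13].

The proof of Theorem 1 rests on two lemmas and a proposition. Since $Q_a$ has non-empty interior, (4) gives
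$$|A_aw|^2+\kappa|w-A_aw|^2\le|w|^2.\tag{6}$$
For $\mathcal B\subseteq\mathcal A$, let $W_{\mathcal B}=\bigcap_{a\in\mathcal B}\mathrm{Ker}[\mathrm{Id}-A_a]$, and let $\pi_{\mathcal B}$ be the orthogonal projector onto $W_{\mathcal B}^\perp$. A matrix of norm at most one has the same fixed vectors as its adjoint. Consequently,
$$\pi_{\mathcal B}A_a=A_a\pi_{\mathcal B},\qquad(\mathrm{Id}-\pi_{\mathcal B})A_a=\mathrm{Id}-\pi_{\mathcal B}\qquad(a\in\mathcal B).\tag{7}$$
The first lemma is essentially classical [1, 9].

**Lemma 1.** *There is $q\in(0,1)$ such that $\|M\pi_{\mathcal B}\|\le q$ for every product $M$ of matrices $A_a$ whose set of letters is exactly $\mathcal B$. Moreover, $A_{a_k}\cdots A_{a_0}$ converges for every sequence of letters.*

*Proof.* Put $\Delta^2=|w|^2-|Mw|^2$. We show by induction on $\#\mathcal B$ that $|\pi_{\mathcal B}w|\le c_{\mathcal B}\Delta$, the empty case being trivial.

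Write $M=M''A_aM'$, where $M'$ has letter set $\mathcal B'=\mathcal B\setminus\{a\}$. Norms decrease along the product, so $|\pi_{\mathcal B'}w|\le c_{\mathcal B'}\Delta$ and $|M'w-w|\le2c_{\mathcal B'}\Delta$. Applying (6) to $M'w$ then gives
$$|w-A_aw|\le(4c_{\mathcal B'}+\kappa^{-1/2})\Delta .$$
The seminorm $|\pi_{\mathcal B'}w|+|w-A_aw|$ has kernel $W_{\mathcal B}$, so it dominates a multiple of $|\pi_{\mathcal B}w|$. This closes the induction, and taking $w\in W_{\mathcal B}^\perp$ gives $q$.

For an infinite sequence, let $\mathcal B$ be the set of letters that occur infinitely often. Once the other letters have disappeared, the remaining product converges to $\mathrm{Id}-\pi_{\mathcal B}$. $\square$

The second lemma removes the observation from the iteration.

**Lemma 2.** *There is a finite union $Z$ of affine hyperplanes with the following property. Let $f_*\notin Z$, let $x_*$ be a fixed point of $T_{f_*}$, and put $\mathcal A_*=\{a:(x_*,f_*)\in Q_a\}$. There exist a matrix $H$ and polyhedral cones $(C_a)_{a\in\mathcal A_*}$ such that*
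$$A_aH+B_a=H\qquad(a\in\mathcal A_*),\tag{8}$$
*and, for all small $y$ and $h$,*
$$(x_*+Hh+y,\ f_*+h)\in Q_a\iff a\in\mathcal A_*\text{ and }y\in C_a.\tag{9}$$
*Only finitely many families of cones arise.*

*Proof.* For non-empty $\mathcal B\subseteq\mathcal A$, the set
$$F_{\mathcal B}=\Big\{(x,f)\in\bigcap_{a\in\mathcal B}Q_a:\ T(x,f)=x\Big\}$$
is a polyhedron. Project all faces of these polyhedra, including the polyhedra themselves, onto $\mathbb R^P$. Enclose each projection with empty interior in a hyperplane, and let $Z$ be the union of these hyperplanes.

Let $F$ be the face of $F_{\mathcal A_*}$ containing $(x_*,f_*)$ in its relative interior. As $f_*\notin Z$, the direction space of $F$ projects onto $\mathbb R^P$. Hence there is $H$ with $(x_*+Hh,f_*+h)\in F$ for all small $h$. This gives (8).

Near $(x_*,f_*)$, only the $Q_a$ with $a\in\mathcal A_*$ are met, and each agrees with the translate of its tangent cone $\hat C_a$. This cone contains the subspace $\{(Hh,h):h\in\mathbb R^P\}$, so it is invariant under translations by that subspace. Thus (9) holds with $C_a=\{y:(y,0)\in\hat C_a\}$. Finally, a polyhedron has finitely many tangent cones. $\square$

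Define $S(y)=A_ay$ for $y\in C_a$. By (8) and (9), for small $y$ and $h$,
$$T(x_*+Hh+y,\ f_*+h)=x_*+Hh+S(y).\tag{10}$$
By homogeneity, $S$ is well defined on all of $\mathbb R^d$ and satisfies (4).

We follow a segment under $S$. For $t\in[0,1]$, put $y^k(t)=S^k(y+tw)$. Let $a_k(t)$ be the first letter, in a fixed order, whose cone contains $y^k(t)$. Set $w^0(t)=w$ and $w^{k+1}(t)=A_{a_k(t)}w^k(t)$.

**Proposition 1.** *There are $C>0$ and $r_0\in(0,1)$ such that, whenever $|y|+|w|\le1$,*
$$\int_0^1|w^{n+1}(t)-w^n(t)|\,dt\le Cr_0^n\qquad(n\ge0).$$

This is proved in Section 4. Since finitely many families of cones arise, one $r_0$ serves for all of them.

*Proof (Theorem 1).* Let $f_*\in\Omega\setminus Z$ and $x_*=x^\infty(f_*)$. Choose $k_0$ large, and then a small open cube $O$ around $f_*$, such that (9) and (10) apply for $f\in O$ with $h=f-f_*$ and $y=y(f):=x^{k_0}(f)-x_*-Hh$. Since $|S(y)|\le|y|$, they apply at all later steps. For $k\ge k_0$ and $f\in O$, we get
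$$x^k=x_*+H(f-f_*)+S^{k-k_0}(y(f)),\qquad J^k-H=A_{a_{k-1}}\cdots A_{a_{k_0}}(J^{k_0}-H).\tag{11}$$
Lemma 1 gives the first assertion. By (10), $O\subseteq\Omega$, and by (11) the maps $x^k$ are uniformly Lipschitz on $O$. This gives the second.

The observations that admit a given finite word as the start of an itinerary form a polyhedron. On it, $x^k$ is affine with linear part $J^k$, where $k$ is the length of the word. Outside the boundaries of these countably many polyhedra, $J^k=\partial x^k/\partial f$ for every itinerary. We may therefore always choose the first admissible letter.

Cover $O$ by the polyhedra associated with words of length $k_0$. On each one, $y(f)$ is affine with linear part $J^{k_0}-H$. After rescaling, Proposition 1 applies to the $i$-th column of $J^k-H$ along every segment parallel to the $i$-th axis, with a uniform constant. Fubini's theorem yields
$$\int_O\|J^{k+1}-J^k\|\,df=O(r_0^k).$$
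For $r\in(r_0,1)$, the sum $\sum_kr^{-k}\|J^{k+1}-J^k\|$ is integrable, hence finite almost everywhere. So $J^k$ converges at rate $O(r^k)$ almost everywhere, and it also converges in $L^1(O)$.

Since $x^k\to x^\infty$ boundedly on $O$, the limit of $J^k$ is the weak derivative of $x^\infty$. For a Lipschitz map, this is the classical derivative almost everywhere. Countably many cubes cover $\Omega\setminus Z$, which proves the third assertion. $\square$

## 4 Convergence rate along a segment

We now prove Proposition 1. The curves $y^n$ converge linearly, and so do their chords of fixed length. Their tangents could behave differently, because $y^n$ may have exponentially many pieces. We show that few of these pieces matter.

### 4.1 Comparing chords and tangents

For $t<s$ in $[0,1]$, define the chord and its gap to the tangent by
$$c^k(t,s)=\frac{y^k(s)-y^k(t)}{s-t},\qquad g^k(t,s)=c^k(t,s)-w^k(t).$$
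We also allow $s=\infty$, with $c^k(t,\infty)=0$. For $p\ge1$ and $E\subseteq[0,1]$, we measure a function $g(t,s)$ by the $p$-variation
$$[g]_E=\sup\Big(\sum_{i=1}^m|g(t_i,t_{i+1})|^p\Big)^{1/p},$$
where the supremum runs over finite chains $t_1<\dots<t_m$ in $E$, with $t_{m+1}=\infty$. This quantity satisfies the triangle inequality and increases with $E$.

Write $M_{k,j}(t)=A_{a_{j-1}(t)}\cdots A_{a_k(t)}$ and $(M_{k,j}g)(t,s)=M_{k,j}(t)g(t,s)$. If $a_k(t)=a$ for all $t\in E$, then
$$g^{k+1}=A_ag^k\quad\text{on pairs from }E\cup\{\infty\}.\tag{12}$$
The next lemma controls pairs with different letters by pairs with equal letters.

**Lemma 3.** *Suppose that $a_k(t)\in\mathcal B$ on $E$, and put $\pi=\pi_{\mathcal B}$. Let $(E_\nu)$ be a finite partition of $E$ such that $a_k$ is constant on each part. Then*
$$[\pi g^{k+1}]_E\le[\pi g^k]_E+2\Big(\sum_\nu[\pi g^k]_{E_\nu}^p\Big)^{1/p}.$$

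*Proof.* If $x,x'$ lie in cones with letters in $\mathcal B$, then $S$ preserves their components in $W_{\mathcal B}$, by (7). Since $S$ is nonexpansive, Pythagoras' theorem gives
$$|\pi(Sx-Sx')|\le|\pi(x-x')|.\tag{13}$$

Take a chain in $E$ and consecutive points $t<s$ of it. Let $s'\ge s$ be the next point of the chain in the same part as $t$, or $\infty$ if there is none. We claim that
$$|\pi g^{k+1}(t,s)|\le|\pi g^k(t,s)|+2|\pi g^k(t,s')|.\tag{14}$$
For $s=\infty$, this follows from (12). Otherwise put $h=s-t$ and $a=a_k(t)$. The point $x'=y^k(t)+h\,c^k(t,s')$ lies in $C_a$: it is between $y^k(t)$ and $y^k(s')$, or it equals $y^k(t)$ if $s'=\infty$. Hence $Sx'=A_ax'$, and
$$h\,g^{k+1}(t,s)=\big(Sy^k(s)-Sx'\big)+hA_ag^k(t,s'),$$
$$y^k(s)-x'=h\big(g^k(t,s)-g^k(t,s')\big).$$
Together with (13), these identities give (14).

The pairs $(t,s')$ are exactly the consecutive pairs of the subchains lying in the sets $E_\nu$. Minkowski's inequality completes the proof. $\square$

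### 4.2 Splitting the segment

The following lemma extends (12), approximately, to long stretches of time. It is essential that $K$ does not depend on $p$.

**Lemma 4.** *For $\mathcal B\subseteq\mathcal A_*$ and $\eta\in(0,1)$, there are $K,p_0\ge1$, independent of the segment, with the following property. Let $p\ge p_0$ and $k,n\ge0$. Suppose that $a_j(t)\in\mathcal B$ for all $t\in E$ and $k\le j<k+n$. Then $E$ has a partition into at most $Ke^{\eta n}$ sets $E'$, each satisfying*
$$[g^{k+n}-M_{k,k+n}g^k]_{E'}\le\eta\,e^{\eta n/p}\,[\pi_{\mathcal B}g^k]_E.\tag{15}$$

*Proof.* We use induction on $\ell=\#\mathcal B$. For $\ell\le1$, the left side vanishes by (12).

Let $\ell\ge2$. We shift time so that $k=0$, and use no special property of $g^0$. Put $\pi=\pi_{\mathcal B}$ and $G=[\pi g^0]_E$, which we may assume finite. With $q$ from Lemma 1, set
$$q_1=\frac{1+q}2,\qquad\varepsilon=\frac{\eta(1-q_1)}3,$$
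so that $q+\varepsilon\le q_1$. Let $K_1,p_1$ be constants valid for all proper subsets of $\mathcal B$, with $\varepsilon$ in place of $\eta$. Choose $p_0\ge p_1$ such that
$$\ell^2K_1\le2^p,\qquad\ell K_1q_1^{p/2}\le\varepsilon\qquad(p\ge p_0).\tag{16}$$

*Step 1: cutting words into rounds.* Read a word of length $j\le n$ from left to right, and end a *round* each time all letters of $\mathcal B$ have appeared since the previous round ended. This gives $m\ge0$ rounds and a possibly empty remainder. A round without its last letter misses that letter, and the remainder also misses some letter.

The *type* of the word records the end time and last letter of each round, and the first letter of $\mathcal B$ missing from the remainder. For given $j$, there are at most $\binom nm\ell^{m+1}$ types with $m$ rounds.

Let $E_0\subseteq E$ be a set on which the words $a_0(t)\cdots a_{j-1}(t)$ have the same type. Let $0=k_0<\dots<k_m\le k_{m+1}=j$ delimit its blocks, and put $n_i=k_i-k_{i-1}$. Apply the induction hypothesis successively to each round without its last letter, and to the remainder. The last letters are handled by (12).

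This partitions $E_0$ into at most $K_1^{m+1}e^{\varepsilon n}$ sets $E'$. Each one ends a sequence $E_0\supseteq E_1\supseteq\dots\supseteq E_{m+1}=E'$ with
$$[g^{k_i}-M_{k_{i-1},k_i}g^{k_{i-1}}]_{E_i}\le\varepsilon e^{\varepsilon n_i/p}[\pi g^{k_{i-1}}]_{E_{i-1}}.\tag{17}$$
Here we used $|\pi_{\mathcal B'}x|\le|\pi x|$ for $\mathcal B'\subseteq\mathcal B$.

By Lemma 1, the product over a round contracts $W_{\mathcal B}^\perp$ by $q$. Thus, for $i\le m$,
$$[\pi g^{k_i}]_{E_i}\le q_1e^{\varepsilon n_i/p}[\pi g^{k_{i-1}}]_{E_{i-1}} .$$
For $i=m+1$, the same holds with $2$ in place of $q_1$. Multiplying these bounds gives
$$[\pi g^j]_{E'}\le2q_1^me^{\varepsilon n/p}G.\tag{18}$$
Since all matrix products have norm at most one, telescoping (17) also gives
$$[g^j-M_{0,j}g^0]_{E'}\le\sum_{i=1}^{m+1}\varepsilon q_1^{i-1}e^{\varepsilon n/p}G\le\eta e^{\eta n/p}G.\tag{19}$$

*Step 2: choosing the partition.* Using Step 1 for all rounds would produce too many sets, so we record only the first few. Let $m_0$ be the least positive integer with
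$$(8n+3)\,q_1^{m_0/2}\le\eta .$$
Then $m_0=O(\log(n+2))$.

Points that complete fewer than $m_0$ rounds by time $n$ are sorted by type and partitioned by Step 1 with $j=n$. For these sets, (19) is the desired bound.

The other points are sorted by the time $j_0$ at which round $m_0$ ends, and by the type of their word of length $j_0$. They are then partitioned by Step 1 with $j=j_0$. The total number of sets is at most
$$e^{\varepsilon n}\sum_{m\le m_0}\binom nm(\ell K_1)^{m+1}\le e^{\varepsilon n+O(\log^2(n+2))}\le Ke^{\eta n},$$
with $K$ independent of $p$.

*Step 3: bounding the remaining rounds.* Let $E'$ be a set of the second kind, and let $j_0\le j<n$. Sort $E'$ by the type of the word of length $j$, apply Step 1, and split further according to $a_j$. This auxiliary partition $(E_\nu)$ is used only to apply Lemma 3 at time $j$.

All its types have at least $m_0$ rounds. By (18) and (16),
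$$\begin{aligned}\sum_\nu[\pi g^j]_{E_\nu}^p&\le\ell\sum_{m\ge m_0}\binom nm(\ell K_1)^{m+1}\,2^pq_1^{mp}\,e^{2\varepsilon n}G^p\\&\le\ell^2K_1\,2^p\,q_1^{m_0p/2}\big(1+\ell K_1q_1^{p/2}\big)^ne^{2\varepsilon n}G^p\\&\le\big(4q_1^{m_0/2}e^{\eta n/p}G\big)^p.\end{aligned}$$
Starting from (18) at time $j_0$ and applying Lemma 3 at most $n$ times, we obtain
$$[\pi g^n]_{E'}\le(2+8n)\,q_1^{m_0/2}e^{\eta n/p}G .$$
Lemma 1 gives $[\pi M_{0,n}g^0]_{E'}\le q^{m_0}G$. By (7), $g^n-M_{0,n}g^0$ has no component in $W_{\mathcal B}$. Adding the last two bounds and using the choice of $m_0$ proves (15). $\square$

*Proof (Proposition 1).* We first recall the usual error-bound argument for the iterates. By Hoffman's lemma [12], the distance to a non-empty polyhedron is at most a constant times the violation of its defining constraints. Apply this to the cones $C_a\cap\mathrm{Ker}[\mathrm{Id}-A_a]$. The distance $D(x)$ to the fixed points of $S$ then satisfies $D(x)\le c|x-Sx|$ for some constant $c$.

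By (4), $D(Sx)^2\le D(x)^2-\kappa|x-Sx|^2\le\rho^2D(x)^2$ for some $\rho\in(0,1)$. Since $|x-Sx|\le2D(x)\le2|x|$, it follows that
$$|y^{n+1}(t)-y^n(t)|\le2\rho^n.\tag{20}$$

Choose $\eta\in(0,1)$ with $\rho e^{2\eta}<1$. Apply Lemma 4 with $\mathcal B=\mathcal A_*$, $E=[0,1]$, $k=0$ and $p=p_0$. The initial curve is straight, so $[g^0]_E=|w|\le1$. After splitting according to $a_n$, we obtain $O(e^{\eta n})$ sets $E'$, on each of which $a_n$ equals a constant $a$ and
$$[g^n]_{E'}\le2e^{\eta n/p}.\tag{21}$$

Fix $\delta\in(0,1]$ and $h=8\rho^n/\delta$. Call $t$ *bad* if $|w^{n+1}(t)-w^n(t)|>\delta$. If $t<s$ are bad points of $E'$ with $s-t\ge h$, then (20) gives
$$|(A_a-\mathrm{Id})c^n(t,s)|=|c^{n+1}(t,s)-c^n(t,s)|\le\delta/2 .$$
Since $|(A_a-\mathrm{Id})w^n(t)|>\delta$ and $\|A_a-\mathrm{Id}\|\le2$, we get $|g^n(t,s)|>\delta/4$.

By (21), an $h$-separated set of bad points of $E'$ has at most $1+(8/\delta)^pe^{\eta n}$ elements. The intervals of length $2h$ centered on a maximal such set cover all bad points of $E'$. Summing over $E'$, the bad points have measure at most
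$$C'\delta^{-p-1}(\rho e^{2\eta})^n,$$
with $C'$ independent of $n$, $\delta$ and the segment.

Take $r_0=(\rho e^{2\eta})^{1/(p+2)}$ and $\delta=r_0^n$. This measure is then at most $C'r_0^n$. Since $|w^{n+1}-w^n|\le2$, the integral is at most $(1+2C')r_0^n$. $\square$

## 5 Debiasing the $\ell_1$ analysis without a threshold

We return to the notation of Section 2. The matrices $\Phi$ and $\Gamma$ are arbitrary, and $u^\star$ is the solution selected by (2).

**Theorem 2.** *Let $\beta=0$. There is $r\in(0,1)$ such that, for almost every $f$, the map $f\mapsto u^\star$ has a Jacobian $J^\star$, and*
$$\|\tilde u^k-J^\star f\|=O(r^k),\qquad J^\star f\in\operatorname*{argmin}_{(\Gamma u)_{\mathcal I^c}=0}\|\Phi u-f\|^2 .$$
*In particular, the limit is $\tilde u^\star$ when $\Phi U$ has full column rank. If $\Phi$ is injective, then $\tilde u^k\to\tilde u^\star$ for every $f$ outside a finite union of affine hyperplanes.*

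*Proof.* Put $x^k=(u^k,z^{k+1})$, so that $x^0=0$. Then (2) iterates the map $T((u,z),f)=(u^+,\Pi\zeta)$, where
$$u^+=(\mathrm{Id}+\tau\Phi^t\Phi)^{-1}(u+\tau\Phi^tf-\tau\Gamma^tz),\qquad\zeta=z+\sigma\Gamma(2u^+-u).$$
By [11], $T_f$ is the resolvent of a maximal monotone operator for the Euclidean norm
$$|(u,z)|^2=\|u\|^2/\tau-2\langle\Gamma u,z\rangle+\|z\|^2/\sigma .$$
Hence (4) holds with $\kappa=1$. Its fixed points are the primal-dual solutions of (1). They exist for every $f$, since the objective is finite and coercive modulo $\mathrm{Ker}\,\Phi\cap\mathrm{Ker}\,\Gamma$.

For $a\in\{-1,0,1\}^L$, define $Q_a$ by $|\zeta_i|\le\lambda$ if $a_i=0$, and $a_i\zeta_i\ge\lambda$ otherwise. The map $T$ is affine on each $Q_a$. The linear map $(u,z,f)\mapsto\zeta$ is onto, because $u=2\tau\Gamma^tz$ and $f=\tau\Phi\Gamma^tz$ give $\zeta=z$. So each $Q_a$ has non-empty interior, and Theorem 1 applies. For $\beta=0$, we have $(\tilde u^k,\tilde z^{k+1})=J^kf$, with ties resolved by $a_i=0$.

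The equation $A_a\tilde x+B_af=\tilde x$, for $\tilde x=(\tilde u,\tilde z)$, reads
$$\Phi^t(\Phi\tilde u-f)+\Gamma^t\tilde z=0,\qquad\tilde z_i=0\ \text{ if }a_i\ne0,\qquad(\Gamma\tilde u)_i=0\ \text{ if }a_i=0.\tag{22}$$
These are the optimality conditions for minimizing $\|\Phi u-f\|^2$ over
$$V_a=\{u:(\Gamma u)_i=0\text{ whenever }a_i=0\}.$$

Let $f\notin Z$, and let $a$ occur infinitely often in the itinerary. The limit $(\tilde u,\tilde z)$ of $J^kf$ satisfies (22) for this letter, and $(x^\infty,f)\in Q_a$. At the limit, $|\zeta_i|=\lambda+\sigma|\Gamma u^\star|_i>\lambda$ for $i\in\mathcal I$. Hence $a_i\neq0$ on $\mathcal I$, and $V_a\supseteq\mathrm{Im}[U]$.

For almost every $f$, Theorem 1 gives the rate and the identity $\tilde u=J^\star f$. The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set. Applied to each $f\mapsto(\Gamma u^\star)_i$, this shows that $\mathrm{Im}[J^\star]\subseteq\mathrm{Im}[U]$ almost everywhere. Thus $\tilde u$ lies in $\mathrm{Im}[U]$ and minimizes the residual over the larger space $V_a$. It therefore minimizes it over $\mathrm{Im}[U]$.

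Finally, let $\Phi$ be injective and $f\notin Z$. Apply Lemma 2 at $(x^\infty,f)$. Both $a$ and $\bar a=\operatorname{sign}(\Gamma u^\star)$ belong to $\mathcal A_*$, so by (8) the vector $Hf$ satisfies (22) for both. The least-square solutions over $V_a$ and $V_{\bar a}=\mathrm{Im}[U]$ are unique, so both equal the primal part of $Hf$. Hence $\tilde u=\tilde u^\star$. $\square$

**Remark 1.** The argument applies to any direction of differentiation in place of $f$. Thus $\Phi\,\partial u^k/\partial f$ converges linearly, almost everywhere, to the orthogonal projector onto $\mathrm{Im}[\Phi U]$. Its trace is the estimate of the degrees of freedom used for risk estimation in [8], and it converges linearly to $\operatorname{rank}[\Phi U]$.

**Remark 2.** The map $T$ is jointly piecewise affine in $(x,f,\lambda)$, once extended to negative $\lambda$ by its value at $\lambda=0$. Theorem 1 therefore also covers derivatives with respect to $\lambda$, for almost every pair $(f,\lambda)$. It applies likewise to forward-backward iterations for the Lasso, and to Douglas–Rachford iterations for convex piecewise linear-quadratic problems whose linear term is the parameter.

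## 6 Conclusion

For almost every observation, the threshold can be dropped from the debiasing algorithm of [7]. The exact derivative may detect false jumps forever, yet it converges linearly to the debiased solution. This follows from a general property of piecewise affine averaged iterations, whose derivatives converge linearly almost everywhere even when the solutions are degenerate or non-unique.

Our results concern exact arithmetic and constant step sizes, and the rate given by the proof is not meant to be sharp. The proof uses both the convexity of the pieces and the finiteness of the family of matrices. Accelerated schemes and isotropic total-variation therefore remain open.
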